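\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar{\boldsymbol{\varepsilon}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hw}{\widehat{w}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large\bf Exact adaptive minimax rates for the additive model in random design with long-memory errors and unknown heteroskedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}
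\maketitle

\begin{abstract}
We study the estimation of an additive regression function with components in a Besov space $B^s_{p,q}$ from $N$ random design observations. The noise is a Gaussian sequence with long-memory parameter $\alpha$, multiplied by a function $\sigma$ of the predictors. For known $\sigma$ and $\alpha$, Benhaddou and Liu~(2022) gave the risk bound $(\ln N/N)^{2s/(2s+1)}\vee N^{-\alpha}$. We construct a wavelet estimator that uses none of $s$, $\alpha$, $\sigma$ and removes the logarithm. Whenever $\sigma$ is not itself additive, it removes the term $N^{-\alpha}$ as well. We then find the whole transition between these two rates. Let there be $r\ge2$ predictors, and let the unknown $\sigma$ have smoothness $\nu\ge0$ and lie at $L^2$-distance at least $\delta$ from the additive functions. For $s\ge\max\{1/p,1/2\}$ and a spectral density of the usual power order, the minimax risk is of exact order
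\[
N^{-\frac{2s}{2s+1}}+\Big[N^{\alpha}+\min\big\{N\delta^2,\ N\delta^4+N^2\delta^{4+r/\nu}\big\}\Big]^{-1},
\]
uniformly in small $\delta\ge 0$. This rate has up to five phases, and a single estimator attains all of them.

\medskip
\noindent{\bf Keywords and phrases:} additive model, long memory, unknown scale function, wavelet thresholding, minimax rate.

\noindent{\bf AMS (2000) Subject Classification: 62G05, 62G20, 62G08}
\end{abstract}

\section{Introduction}

Suppose that we observe pairs $(\bt_i,y_i)$, where $\bt_i=(t_{1i},t_{2i})\in[0,1]^2$ and
\begin{equation}\label{model}
y_i=U(\bt_i)+\sigma(\bt_i)\eps_i,\qquad U(\bt)=\beta_o+f_1(t_1)+f_2(t_2),\qquad i=1,\dots,N.
\end{equation}
The design points are i.i.d.\ with a known density $h$. The errors are independent of the design and form a centered stationary Gaussian sequence with unit variance and
\begin{equation}\label{lm}
\rho(k)=\EE\,\eps_i\eps_{i+k}\sim c_\alpha k^{-\alpha}\quad(k\to\infty),\qquad c_\alpha>0,\quad 0<\alpha<1.
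\end{equation}
We wish to recover $U$ in $L^2$ when neither the scale function $\sigma$ nor the correlation function $\rho$ is known.

With independent errors, an additive function can be estimated at the univariate rate $N^{-2s/(2s+1)}$, where $s$ is the smallest smoothness of a component (Stone~(1985)). Chesneau, Fadili and Maillot~(2015) obtained this rate adaptively, up to a logarithm, from weakly dependent data. Ferrere, Gamboa and Loubes~(2026) treat unknown designs with dependent coordinates.

Long memory under random design has mostly been studied with one predictor. Cs\"org\H{o} and Mielniczuk~(1999) found two different limit laws for kernel estimators, according to the bandwidth. For constant $\sigma$ the minimax rate is $N^{-2s/(2s+1)}\vee N^{-\alpha}$; see Efromovich~(1999), who gave an adaptive series estimator, and Yang~(2001). Kulik and Raimondo~(2009) attained this rate up to logarithms for non-constant $\sigma$. Caron Parte, Dedecker and Michel~(2026) allow dependent designs and very general Gaussian errors; in the long-memory case their penalty and their rate depend on $\alpha$.

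The work closest to ours is Benhaddou and Liu~(2022). For model \eqref{model} with known $\sigma$ and independent predictors, their Theorems 2 and 4 give the upper bound
\begin{equation}\label{BL}
(\ln N/N)^{2s/(2s+1)}\vee N^{-\alpha}.
\end{equation}
Their thresholds require $\alpha$ unless the relevant wavelet coefficients of $\sigma$ vanish. Their Theorem 3 states that the term $N^{-\alpha}$ is unavoidable for every $\sigma$ that is bounded away from zero.

We improve \eqref{BL} in three steps. First, we remove the logarithm with an estimator that uses neither $\sigma$ nor $\alpha$. Second, the same estimator has the i.i.d.\ rate $N^{-2s/(2s+1)}$ for every $\alpha$ as soon as $\sigma$ is not additive (Theorem~\ref{th:up1}). The lower bound just quoted therefore does not hold in the stated generality. Third, and this is our main result, we determine the minimax rate when the unknown $\sigma$ may approach the additive functions as $N$ grows, and we attain it adaptively (Theorems~\ref{th:low2}--\ref{th:r}). The answer depends on the smoothness of $\sigma$, and it shows that not knowing $\sigma$ can cost a power of $N$.

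The method rests on a geometric observation. Given the errors, the empirical coefficients from a block of times $b$ are centered at those of $U+\bar\eps_b\sigma$, where $\bar\eps_b$ is the mean error in the block. These functions lie on a line through $U$. If $\sigma$ is not additive, $U$ is the only additive function on that line. We therefore look for an affine combination of blocks that shows no interaction between the predictors. The direction in which to measure the interaction is learned from products of current and lagged responses. When $\sigma$ is too rough for this, a third-order statistic takes over.

Several ingredients have precedents. Identification through heteroskedasticity is familiar in econometrics (Rigobon~(2003), Lewbel~(2012)). Our learned direction is a split-sample instrument in the sense of Angrist and Krueger~(1995). Its strength is governed by the concentration parameter over the square root of the dimension, as in Chao and Swanson~(2005) and Mikusheva and Sun~(2022). The thresholding rule is of the type studied by Birg\'e and Massart~(2001) and Abramovich et al.~(2006). The cell-by-cell treatment of mixtures in the lower bound follows an idea of Robins et al.~(2009).

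\section{Estimation Algorithm}

We write $r=2$ for the number of predictors, so that the formulas can be reused in Section~\ref{sec:r}. The norm and inner product of $L^2([0,1]^r)$ with Lebesgue measure are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$, and $|\cdot|$ is the Euclidean norm.

Let $\{1\}\cup\{\psi_{jk}:j\ge0,\ 0\le k<2^j\}$ be the orthonormal basis of $L^2([0,1])$ obtained by periodizing a compactly supported Daubechies wavelet $\psi$. It satisfies
\begin{equation}\label{loc}
\sup_t\sum_k|\psi_{jk}(t)|\le C_\psi2^{j/2}.
\end{equation}
Put $\psi^{(m)}_{jk}(\bt)=\psi_{jk}(t_m)$ and $\beta^{(m)}_{jk}=\ip{U}{\psi^{(m)}_{jk}}$. Tensor products of basis functions form a basis of $L^2([0,1]^r)$. The orthogonal projection $P$ onto the additive functions keeps the products with at most one non-constant factor, and $Q=I-P$ keeps the others. Let $P_j$ and $Q_j$ keep, among these, only the products whose wavelet factors all have level less than $j$. Their ranks are at most $r2^j$ and $2^{jr}$. Set
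\[
\delta(\sigma)=\|Q\sigma\|,\qquad \delta_j(\sigma)=\|Q_j\sigma\|.
\]

\noindent{\bf Blocks.} Let $n=\lfloor N/18\rfloor$ and form eight blocks of even times, $I_b=\{2i:bn<i\le(b+1)n\}$, $b=1,\dots,8$. For $i$ in these blocks put
\[
z_i^{(0)}=1,\qquad z^{(l)}_i=y_{i-2l+1}-y_{i-2l-1}\quad(1\le l\le\ln N).
\]
The $z_i^{(l)}$ involve odd times only. Define the linear functionals
\[
\cM^{(l)}_b(g)=\frac1n\sum_{i\in I_b}\frac{z_i^{(l)}y_i\,g(\bt_i)}{h(\bt_i)},\qquad \cM_b=\cM_b^{(0)}.
\]

\noindent{\bf Directions.} For $l\ge1$ and a finite-rank projection $R$ whose range has orthonormal basis $(\phi_u)$, let
\[
\widehat\sigma_{l,R}=\sum_u\cM_7^{(l)}(\phi_u)\,\phi_u .
\]
Let $W_{lj}=\widehat\sigma_{l,Q_j}/\|\widehat\sigma_{l,Q_j}\|$, with $0/0=0$. Among the $W_{lj}$ with $2^{jr}\le N$, let $W_l$ be one that maximizes $|\cM_8^{(l)}(W_{lj})|$.

\medskip
\noindent{\bf Weights.} Let $J^*=\lfloor\log_2N\rfloor$. Define $S_l,T_l\in\mathbb R^6$ by
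\begin{equation}\label{ST}
S_{lb}=\cM_b(W_l),\qquad T_{lb}=\frac1{2n}\sum_{i\in I_b}\frac{z_i^{(l)}y_i^2}{h(\bt_i)}-\cM_b(\widehat\sigma_{l,P_{J^*}}),\qquad b=1,\dots,6.
\end{equation}
The estimator has two versions, $\chi=0$ and $\chi=1$. Let $\hw\in\mathbb R^6$ minimize
\begin{equation}\label{F}
F(w)=|w|^2+N\sum_{1\le l\le\ln N}2^{-l}\big[(w\cdot S_l)^2+\chi\,(w\cdot T_l)^2\big]\qquad\text{subject to}\quad\sum_{b=1}^6w_b=1.
\end{equation}
The weights may be negative. The coefficients of $U$ are estimated by
\[
\widehat\beta_o=\sum_{b=1}^6\hw_b\cM_b(1),\qquad \widehat\beta^{(m)}_{jk}=\sum_{b=1}^6\hw_b\cM_b(\psi_{jk}^{(m)}).
\]

\noindent{\bf Thresholding.} For each $m$ and $j<J$, let $\widehat\beta^{(m)}_{j(1)},\widehat\beta^{(m)}_{j(2)},\dots$ be the coefficients in decreasing order of modulus. Let $\widehat d\in\{0,\dots,2^j\}$ maximize $\sum_{u\le d}[(\widehat\beta^{(m)}_{j(u)})^2-\lambda_j^2(u)]$. Keep the first $\widehat d$ coefficients, replace the others by zero, and call the result $\widetilde\beta^{(m)}_{jk}$. The level $J$ and the thresholds $\lambda_j(u)$ are given in \eqref{thr} below. Finally, put
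\begin{equation}\label{est}
\widetilde U=\widehat\beta_o+\sum_{m=1}^r\sum_{j<J}\sum_k\widetilde\beta^{(m)}_{jk}\psi^{(m)}_{jk},\qquad
\widehat U_N^{(\chi)}=\widetilde U\,\min\{1,M/\|\widetilde U\|\},
\end{equation}
with $M$ as in Assumption A.1. This estimator is additive. Its squared error is the sum of the squared errors of its intercept and its components, so our upper bounds apply to each of them.

We use the following assumptions.

\medskip
\noindent{\bf Assumption A.1.} $\|U\|_\infty\le M$, and $\sigma$ is measurable with $\sigma_o\le\sigma\le M$. Here $0<\sigma_o<M$ and $M$ is known.

\noindent{\bf Assumption A.2.} The joint design density is known, and $0<h_o\le h\le h_1<\infty$.

\noindent{\bf Assumption A.3.} $\int_0^1f_m=0$ for each $m$.

\noindent{\bf Assumption A.4.} For some $1\le p,q\le\infty$ and $s_m,A_m>0$,
\[
\Big(\sum_{j\ge0}2^{jq(s_m+1/2-1/p)}\Big(\sum_k|\beta^{(m)}_{jk}|^p\Big)^{q/p}\Big)^{1/q}\le A_m,\qquad m=1,\dots,r,
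\]
with the usual changes for infinite $p$ or $q$. We put $s=\min_ms_m$ and $s'=s-(1/p-1/2)_+$.

\noindent{\bf Assumption A.5.} The errors are centered, stationary, Gaussian, of unit variance and independent of the design, and they satisfy \eqref{lm}.

\noindent{\bf Assumption A.6.} $\rho(k)=\int_{-\pi}^\pi e^{\mathrm{i}k\theta}\varphi(\theta)\,d\theta$, where $|\theta|^{1-\alpha}\varphi(\theta)$ is bounded away from $0$ and $\infty$.

\begin{remark}\upshape
The linear processes of Benhaddou and Liu~(2022), whose coefficients are asymptotic to $k^{-(1+\alpha)/2}$, satisfy A.5 after normalization. Assumption A.6 holds for fractional Gaussian noise and for stationary invertible ARFIMA processes with long memory. It is not needed in Theorem~\ref{th:up1}. We do not require $h$ to be a product.
\end{remark}

Let $\cB$ be the set of additive $U$ satisfying A.1, A.3 and A.4. For a set $\cS$ of scale functions, the minimax risk is
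\[
R_N(\cS)=\inf_{\check U}\ \sup_{U\in\cB,\ \sigma\in\cS}\EE\|\check U-U\|^2 .
\]
The estimators in this infimum may use $\cB$, $\cS$ and the law of the errors. All statements are for $N\ge N_0$. The positive constants $c$, $C$, $N_0$ may depend on $r$, $\psi$, the constants in the assumptions, the law of the errors, and the parameters $\gamma,\nu,L$ introduced below. They never depend on $N$, $U$, $\sigma$ or $\delta$.

\section{Asymptotic minimax and adaptivity: fixed $\sigma$ case}

We begin with the lower bounds that serve as a benchmark. For constant $\sigma$ they go back to Yang~(2001).

\begin{theorem}\label{th:low1}
Under Assumptions A.1--A.6, $R_N(\{\sigma\})\ge cN^{-2s/(2s+1)}$. If $\sigma$ is constant, then also $R_N(\{\sigma\})\ge cN^{-\alpha}$.
\end{theorem}

Long memory affects the coefficient estimates through the scalar
\[
\mu=\hw\cdot\beps,\qquad \beps=(\bar\eps_1,\dots,\bar\eps_6),\qquad\bar\eps_b=\frac1n\sum_{i\in I_b}\eps_i .
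\]
The size of $\mu$ is controlled by
\begin{equation}\label{Jdef}
\cJ_N(\sigma)=\max_{j:\ 2^{jr}\le N}\ \min\big\{N\delta_j^2(\sigma),\ N^22^{-jr}\delta_j^4(\sigma)\big\}.
\end{equation}

\begin{lemma}\label{lem:w0}
Under Assumptions A.1--A.5, the weights with $\chi=0$ satisfy
\[
\EE|\hw|^3\le C,\qquad \EE\mu^2\le\frac{C}{N^\alpha+\cJ_N(\sigma)}.
\]
\end{lemma}

Fix $\gamma\ge384M^2/h_o$, and take
\begin{equation}\label{thr}
J=\Big\lfloor\log_2\frac N{\ln^3N}\Big\rfloor,\qquad\lambda_j^2(u)=\frac{\gamma|\hw|^2\ell_j(u)}n,\qquad \ell_j(u)=1+\ln\frac{2^{j+1}}u+\frac{2\ln N}u .
\end{equation}
Write $\pen_j(d)=\sum_{u=1}^d\lambda_j^2(u)$.

\begin{lemma}\label{lem:dev}
Let Assumptions A.1--A.5 hold and let $\chi\in\{0,1\}$. With probability at least $1-C/N$, for all $m$, all $j<J$ and all $\cK\subset\{0,\dots,2^j-1\}$,
\[
\sum_{k\in\cK}\Big(\widehat\beta^{(m)}_{jk}-\beta^{(m)}_{jk}-\mu\ip{\sigma}{\psi^{(m)}_{jk}}\Big)^2\le\frac14\,\pen_j(\#\cK).
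\]
\end{lemma}

\begin{theorem}\label{th:up1}
Let Assumptions A.1--A.5 hold with $s'>s/(2s+1)$. Then
\begin{equation}\label{up1}
\sup_{U\in\cB}\EE\|\widehat U_N^{(0)}-U\|^2\le C\Big[N^{-\frac{2s}{2s+1}}+\frac1{N^\alpha+\cJ_N(\sigma)}\Big].
\end{equation}
In particular, the risk is always $O(N^{-2s/(2s+1)}\vee N^{-\alpha})$. For each fixed $\sigma$ with $\delta(\sigma)>0$ it is $O(N^{-2s/(2s+1)})$, whatever the value of $\alpha$.
\end{theorem}

\begin{remark}\upshape
The condition on $s$ holds for all $s>0$ if $p\ge2$, and for all $s\ge1/p$ if $p<2$. Under A.6, Theorems~\ref{th:low1} and \ref{th:up1} match up to constants, both for constant $\sigma$ and for every non-additive $\sigma$. The latter case includes every product of a non-constant function of $t_1$ and a non-constant function of $t_2$. All four heteroskedastic examples simulated by Benhaddou and Liu~(2022) are of this form.
\end{remark}

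\begin{remark}\upshape
For $s>1/p$, $\alpha<2s/(2s+1)$ and non-additive $\sigma$, the bound \eqref{up1} is of smaller order than the lower bound in Theorem 3 of Benhaddou and Liu~(2022). Their proof takes the term $N^{-\alpha}$ from Yang~(2001), where the noise is independent of the design. The noise $\sigma(\bt_i)\eps_i$ is not. The discrepancy is not caused by our bound on $\beta_o$. Indeed, one may first subtract from the data the integer nearest to their mean. Outside an event of probability $O(N^{-2})$, this integer is within a bounded distance of $\beta_o$, and \eqref{up1} applies to each of its boundedly many possible values.
\end{remark}

\section{Asymptotic minimax and adaptivity: nearly additive $\sigma$ case}

We now ask how far from additive an unknown $\sigma$ must be for the improvement to occur. Fix $L>0$. For $\nu>0$ and $\delta\ge0$, let
\[
\cS(\nu,\delta)=\big\{\sigma:\ \sigma_o\le\sigma\le M,\quad\delta(\sigma)\ge\delta,\quad\|(Q-Q_j)\sigma\|\le L2^{-j\nu}\ \text{ for all }j\ge0\big\}.
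\]
The last condition is a Besov $B^\nu_{2,\infty}$ condition on the interaction part $Q\sigma$. No smoothness is imposed on $P\sigma$. For $\nu=0$ we drop the last condition and interpret $\delta^{r/\nu}$ as $0$. Define
\begin{equation}\label{Idef}
\cI_N(\nu,\delta)=N^\alpha+\min\big\{N\delta^2,\ N\delta^4+N^2\delta^{4+r/\nu}\big\}.
\end{equation}

\begin{theorem}\label{th:low2}
Let Assumptions A.1--A.6 hold and let $\nu\ge0$. There is a constant $\delta_o\in(0,\min\{1,L\}]$ such that, for all $0\le\delta\le\delta_o$,
\[
R_N(\cS(\nu,\delta))\ge c\Big[N^{-\frac{2s}{2s+1}}+\frac1{\cI_N(\nu,\delta)}\Big].
\]
\end{theorem}

The term $N\delta^4$ in \eqref{Idef} is available with no smoothness of $\sigma$ at all. The statistics $T_l$ are designed to capture it.

\begin{lemma}\label{lem:w1}
Under Assumptions A.1--A.6 with $s\ge\max\{1/p,1/2\}$, the weights with $\chi=1$ satisfy
\[
\EE|\hw|^3\le C,\qquad \EE\mu^2\le\frac{C}{N^\alpha+\cJ_N(\sigma)+N\delta^4(\sigma)}.
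\]
\end{lemma}

The thresholds and the highest level remain those of \eqref{thr}.

\begin{theorem}\label{th:up2}
Let Assumptions A.1--A.6 hold with $s\ge\max\{1/p,1/2\}$, and let $\nu\ge0$. For all $0\le\delta\le\delta_o$,
\[
\sup_{U\in\cB,\ \sigma\in\cS(\nu,\delta)}\EE\|\widehat U_N^{(1)}-U\|^2\le C\Big[N^{-\frac{2s}{2s+1}}+\frac1{\cI_N(\nu,\delta)}\Big].
\]
\end{theorem}

\begin{remark}\upshape
The estimator $\widehat U_N^{(1)}$ does not depend on $s_m,A_m,p,q,\alpha,\nu,L$ or $\delta$. By Theorem~\ref{th:low2}, adaptation to all of them costs only a constant factor. The restriction on $s$ is the one in Theorem 1 of Benhaddou and Liu~(2022). If $\alpha<2s/(2s+1)$, the i.i.d.\ rate is attainable over $\cS(0,\delta)$ if and only if $\delta$ is at least of order $N^{-1/(8s+4)}$.
\end{remark}

\begin{remark}\upshape
Each term in the rate can dominate. Take $s=3$, $\alpha=\nu=1/4$ and $\delta=\delta_oN^{-x}$. The minimax risk is then of order $N^{-\kappa}$, with $\kappa$ as follows.
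\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|ccccc}
x&[0,\frac1{14}]&[\frac1{14},\frac1{10}]&[\frac1{10},\frac18]&[\frac18,\frac3{16}]&[\frac3{16},\infty)\\ \hline
\kappa&6/7&1-2x&2-12x&1-4x&1/4
\end{array}
\]
If $\sigma$ were known and $\delta(\sigma)\ge N^{-1/2}$, one could take $W_l=Q\sigma/\delta(\sigma)$. Inequality \eqref{key} below would then give the upper bound with $N^\alpha+N\delta^2$ in place of $\cI_N$. At $x=3/16$ the risk is thus $O(N^{-5/8})$ when $\sigma$ is known, but of order $N^{-1/4}$ when it is not.
\end{remark}

\section{The general $r$-dimensional additive model}\label{sec:r}

Now let $r\ge2$ be any fixed integer, $\bt_i\in[0,1]^r$, and
\begin{equation}\label{modelr}
y_i=\beta_o+\sum_{m=1}^rf_m(t_{mi})+\sigma(\bt_i)\eps_i,\qquad i=1,\dots,N.
\end{equation}
The estimator, the assumptions and the definitions \eqref{Jdef}--\eqref{Idef} are read with this value of $r$.

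\begin{theorem}\label{th:r}
Lemmas~\ref{lem:w0}--\ref{lem:w1} and Theorems~\ref{th:low1}--\ref{th:up2} hold in model \eqref{modelr}. In particular, under Assumptions A.1--A.6 with $s\ge\max\{1/p,1/2\}$ and $\nu\ge0$,
\[
R_N(\cS(\nu,\delta))\asymp N^{-\frac{2s}{2s+1}}+\frac1{N^\alpha+\min\{N\delta^2,\ N\delta^4+N^2\delta^{4+r/\nu}\}}
\]
uniformly in $0\le\delta\le\delta_o$, and $\widehat U_N^{(1)}$ attains this rate.
\end{theorem}

\begin{remark}\upshape
Although $U$ is additive, the dimension enters the rate through the ratio $r/\nu$. Its effect is limited, because the second term is $O(1/(N^\alpha+N\delta^4))$ for every $r$ and $\nu$.
\end{remark}

\begin{remark}\upshape
Like Benhaddou and Liu~(2022), we assume a known design density, and our threshold constant depends on bounds for $U$ and $\sigma$. Our results concern rates. We have not optimized the constants or studied the estimator numerically.
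\end{remark}

\section{Proofs}

All proofs are written for general $r\ge2$, so they also prove Theorem~\ref{th:r}. We write $X=O_*(x)$ if $(\EE|X|^k)^{1/k}\le C_kx$ for every $k\ge1$, uniformly in $N$, $U$, $\sigma$ and all indices. By the inequalities of Minkowski and H\"older, such bounds can be added and multiplied.

\subsection{Lower bounds}

We use two standard tools.

\emph{Assouad's lemma} (Tsybakov~(2009), Theorem 2.12). Suppose that laws are indexed by $\{0,1\}^D$ and that neighboring vertices have Kullback divergence at most $C$. Then every estimator of the vertex has maximal expected Hamming loss at least $cD$, where $c>0$ depends only on $C$.

\emph{The van Trees inequality} (Gill and Levit~(1995)). Suppose that densities are smooth in $a\in[-1,1]$, with centered score and Fisher information at most $I$. Then, under the prior density $\cos^2(\pi a/2)$, every estimator of $a$ has mean squared error at least $1/(I+\pi^2)$.

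\begin{lemma}\label{lem:dec}
Under A.5 and A.6 there is a constant $\tau>0$ such that the covariance matrix $\Sigma$ of $(\eps_1,\dots,\eps_N)$ satisfies $\Sigma\succeq\tau^2(I+N^{-\alpha}\one\one^T)$. Hence we may write
\[
\eps_i=\zeta_i+G+\tau\eta_i,
\]
where $\zeta$ is a centered Gaussian vector, $G\sim N(0,\tau^2N^{-\alpha})$, $\eta\sim N(0,I)$, and the three are independent.
\end{lemma}

\noindent{\bf Proof.} For $x\in\mathbb R^N$ let $X(\theta)=\sum_kx_ke^{\mathrm ik\theta}$. Since $\varphi$ is bounded below, $x^T\Sigma x=\int|X|^2\varphi\ge c|x|^2$. The function $E(\theta)=\sum_{k=1}^Ne^{\mathrm ik\theta}$ satisfies $|E(\theta)|\le\min\{N,\pi/|\theta|\}$, so $\int|E|^2/\varphi\le CN^\alpha$. By the Cauchy--Schwarz inequality,
\[
(x\cdot\one)^2=\Big|\frac1{2\pi}\int X\overline E\,\Big|^2\le CN^\alpha\,x^T\Sigma x .
\]
Averaging the two lower bounds for $x^T\Sigma x$ proves the claim. $\Box$

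\medskip
\noindent{\bf Proof of Theorems~\ref{th:low1} and \ref{th:low2}.}

\emph{Step 1: the nonparametric term.} Fix $\sigma$, choose $m$ with $s_m=s$, and take $2^j\asymp N^{1/(2s+1)}$. For a small constant $c_0$, the functions
\[
U_\omega=c_0N^{-1/2}\sum_k\omega_k\psi_{jk}^{(m)},\qquad\omega\in\{0,1\}^{2^j},
\]
satisfy A.4, and they are bounded by $M$ because of \eqref{loc}. As $\Sigma\succeq\tau^2I$, the Kullback divergence between neighbors is at most $c_0^2h_1/(2\tau^2\sigma_o^2)$. Assouad's lemma gives $R_N(\{\sigma\})\ge c2^j/N\ge cN^{-2s/(2s+1)}$. The same bound holds for $\cS(\nu,\delta)$, which is non-empty by Step 2.

\emph{Step 2: a prior on $\sigma$.} Let $\delta\le L$, and let $j\ge0$ now be the largest integer with $2^{jr}\le N$ and $\delta2^{j\nu}\le L$. Since $\psi$ has compact support, we can choose $D\asymp2^{jr}$ products $\Psi_u(\bt)=\prod_{m=1}^r\psi_{jk_m}(t_m)$ that are supported in disjoint cells of volume at most $1/D$. They satisfy $\|\Psi_u\|_\infty\le C\sqrt D$. By the maximality of $j$,
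\begin{equation}\label{D}
1/D\le C(N^{-1}+\delta^{r/\nu}).
\end{equation}
Let $\sigma_*=(\sigma_o+M)/2$, let $\omega_1,\dots,\omega_D$ be independent uniform signs, and put
\[
\sigma_\omega=\sigma_*+\frac\delta{\sqrt D}\sum_{u=1}^D\omega_u\Psi_u .
\]
Then $\|\sigma_\omega-\sigma_*\|_\infty\le C\delta$. Choose $\delta_o$ so that this is at most $\min\{\sigma_*,M-\sigma_o\}/2$. Since $r\ge2$, we have $Q\sigma_\omega=\sigma_\omega-\sigma_*$, and so $\delta(\sigma_\omega)=\delta$. The norm $\|(Q-Q_{j'})\sigma_\omega\|$ equals $\delta\le L2^{-j'\nu}$ for $j'\le j$ and vanishes for $j'>j$. Thus $\sigma_\omega\in\cS(\nu,\delta)$.

Take $U\equiv\sigma_*a$ with $|a|\le1$. Since $\|\check U-U\|^2\ge(\int\check U-\sigma_*a)^2$, it suffices to bound the risk of estimating $a$ when $\omega$ is drawn at random.

\emph{Step 3: an enlarged experiment.} Use Lemma~\ref{lem:dec}, and reveal $\zeta$ and $G+a$ in addition to the data. This can only decrease the Bayes risk. For $\bt_i$ in cell $u$, let $v_i=\delta\Psi_u(\bt_i)/(\sigma_*\sqrt D)$, so that $|v_i|\le\min\{1/2,C\delta\}$. Then
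\[
y_i/\sigma_*=(1+\omega_uv_i)\big(\zeta_i+(G+a)+\tau\eta_i\big)-a\,\omega_uv_i .
\]
Given the design, $\zeta$ and $G+a$, different cells are independent, and the law of the responses outside the cells does not depend on $a$. The variable $G+a$ carries information $N^\alpha/\tau^2$. The total Fisher information is therefore
\begin{equation}\label{info}
\tau^{-2}N^\alpha+\sum_{u=1}^D\EE Z_u^2 ,
\end{equation}
where $Z_u$ is the score of the conditional density $(p_++p_-)/2$ of the responses in cell $u$. Here $p_\pm$ is the Gaussian density corresponding to $\omega_u=\pm1$.

\emph{Step 4: the information in a cell.} In this step moments are conditional on the design, and sums run over the observations in cell $u$. Let $V=\sum v_i^2$. We claim that
\begin{equation}\label{cell}
\EE Z_u^2\le C\min\{V,V^2\}.
\end{equation}
Define
\[
\eta_i^\pm=\frac1\tau\Big(\frac{y_i/\sigma_*-a}{1\pm v_i}-\zeta_i-(G+a)+a\Big).
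\]
Up to a constant, $\ln p_\pm=-\sum[(\eta_i^\pm)^2/2+\ln(1\pm v_i)]$. Differentiating in $a$, with the observed value of $G+a$ held fixed, gives the scores
\[
Z^\pm=\mp\sum\frac{v_i\eta_i^\pm}{\tau(1\pm v_i)}.
\]
With $\Lambda=\ln(p_+/p_-)$,
\begin{equation}\label{score}
Z_u=\frac{p_+Z^++p_-Z^-}{p_++p_-}=\frac{Z^++Z^-}2+\tanh\Big(\frac\Lambda2\Big)\frac{Z^+-Z^-}2 .
\end{equation}
The first expression and Jensen's inequality give $\EE Z_u^2\le4V/\tau^2$. This proves \eqref{cell} for $V\ge1$.

Let $V<1$. By symmetry we may condition on $\omega_u=1$. Then $\eta_i^+=\eta_i$ and $\eta_i^-=\eta_i+2v_i\eps_i/(\tau(1-v_i))$. Hence
\[
Z^\pm=\mp\tau^{-1}\sum v_i\eta_i+O_*(V),
\]
so that $Z^++Z^-=O_*(V)$ and $Z^+-Z^-=O_*(\sqrt V)$. Moreover,
\begin{align*}
\Lambda&=\sum\Big[\frac{(\eta_i^-)^2-\eta_i^2}2+\ln\frac{1-v_i}{1+v_i}\Big]\\
&=2\sum v_i(\eta_i^2-1)+\frac2\tau\sum v_i(\zeta_i+G)\eta_i+O_*(V)=O_*(\sqrt V).
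\end{align*}
Indeed, the first sum has independent centered terms, and the second is conditionally Gaussian with variance $\sum v_i^2(\zeta_i+G)^2=O_*(V)$. Since $|\tanh x|\le|x|$, \eqref{score} gives $Z_u=O_*(V)$. This proves \eqref{cell}.

\emph{Step 5: conclusion.} The number $n_u$ of design points in cell $u$ is binomial with success probability at most $h_1/D$, and $V\le C\delta^2n_u$. We have $\sum_un_u\le N$ and $\sum_u\EE n_u^2\le C(N+N^2/D)$. By \eqref{D} and \eqref{cell}, the information \eqref{info} is at most
\[
CN^\alpha+C\min\{N\delta^2,\ \delta^4(N+N^2/D)\}\le C\,\cI_N(\nu,\delta).
\]
The van Trees inequality and Step 1 now prove Theorem~\ref{th:low2}. The same argument with $\delta=0$, and with $\sigma_*$ equal to the given constant, proves the second part of Theorem~\ref{th:low1}. $\Box$

\subsection{Moment bounds}

For independent centered $X_i$ and $k\ge2$, the inequality of Rosenthal~(1970) states that
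\[
\EE\Big|\sum X_i\Big|^k\le C_k\Big[\Big(\sum\EE X_i^2\Big)^{k/2}+\sum\EE|X_i|^k\Big].
\]
Suppose that $X_1,\dots,X_n$ are independent given a $\sigma$-field $\cG$, and that $\EE(|X_i|^k\mid\cG)\le B_i^kN^{k/2-1}$ for all $k\ge2$, where $B_i=O_*(1)$. Applying the inequality conditionally and taking expectations gives
\begin{equation}\label{ros}
\frac1n\sum_i\big(X_i-\EE(X_i\mid\cG)\big)=O_*(N^{-1/2}).
\end{equation}

Write $[x]_b=n^{-1}\sum_{i\in I_b}x_i$, and abbreviate $z^{(l)}$ to $z$. Let $\cG_b$ be generated by all the errors and by the design points with indices outside $I_b$. Every $z_i$ is $\cG_b$-measurable.

Call a function $g$ \emph{flat} if $\|g\|_\infty\le C_0\sqrt N\|g\|$, where $C_0$ is a large constant. By \eqref{loc} and the Cauchy--Schwarz inequality, all functions in the range of $P_{J^*}$ are flat, and so are those in the range of $Q_j$ when $2^{jr}\le N$. Below, $R$ denotes any of these projections.

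\begin{lemma}\label{lem:lin}
Assume A.1, A.2 and A.5. If $g$ is $\cG_b$-measurable and flat, and $\|g\|\le1$, then for $l\ge0$,
\begin{equation}\label{lin}
\cM_b^{(l)}(g)=[z]_b\ip Ug+[z\eps]_b\ip\sigma g+O_*(N^{-1/2}).
\end{equation}
Moreover, for $l\ge1$,
\begin{equation}\label{norm}
\big\|\widehat\sigma_{l,R}-[z]_7RU-[z\eps]_7R\sigma\big\|=O_*\big(\sqrt{\mathrm{rank}(R)/N}\big).
\end{equation}
\end{lemma}

\noindent{\bf Proof.} Given $\cG_b$, the variables $X_i=z_iy_ig(\bt_i)/h(\bt_i)$, $i\in I_b$, are independent with means $z_i\ip{U+\eps_i\sigma}g$. Also,
\[
\EE(|X_i|^k\mid\cG_b)\le\big(C|z_i|(1+|\eps_i|)\big)^k\|g\|_\infty^{k-2}\|g\|^2 .
\]
So \eqref{ros} gives \eqref{lin}. Apply \eqref{lin} to each $\phi_u$. The square of the left side of \eqref{norm} is then a sum of $\mathrm{rank}(R)$ terms, each $O_*(1/N)$. $\Box$

\medskip
For $l\ge1$ put
\[
c_l=\rho(2l-1)-\rho(2l+1),\qquad\bar\sigma=\int\sigma h\ge\sigma_o,\qquad\kappa_l=\bar\sigma c_l .
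\]
By \eqref{lm}, $\rho(2l-1)$ is eventually positive and tends to zero. We may therefore fix $l_o$, depending only on $\rho$, with $c_{l_o}\ne0$. Then $|\kappa_{l_o}|\ge c$.

\begin{lemma}\label{lem:gauss}
Under A.1, A.2 and A.5, for $l\ge1$,
\[
[z]_b=O_*(N^{-1/2}),\qquad[z\eps]_b=\kappa_l+O_*(N^{-\alpha/2}),\qquad[\eps^2]_b=1+O_*(N^{-\alpha/2}).
\]
If A.6 also holds, then
\[
[z\eps]_b=\kappa_l+O_*(N^{-1/2}),\qquad[z\eps^2]_b=2\kappa_l\bar\eps_b+O_*(N^{-1/2}).
\]
\end{lemma}

\noindent{\bf Proof.} Let $d_i=\eps_{i-2l+1}-\eps_{i-2l-1}$ and $u_i=y_i-\EE(y_i\mid\eps)$. Then $z_i=\bar\sigma d_i+u_{i-2l+1}-u_{i-2l-1}$. Applying \eqref{ros}, given $\eps$, to each of the two $u$-terms yields
\[
[z\eps^a]_b=\bar\sigma[d\eps^a]_b+O_*(N^{-1/2}),\qquad a=0,1,2.
\]
The sum defining $[d]_b$ telescopes, so $[d]_b=O_*(1/N)$. Since $\EE d_i\eps_i=c_l$, the variables
\[
H_{1,i}=d_i\eps_i-c_l,\qquad H_{2,i}=d_i\eps_i^2-d_i-2c_l\eps_i
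\]
are Wick products. For polynomials of bounded degree in Gaussian variables, every $L^k$-norm is bounded by a constant multiple of the $L^2$-norm (Janson~(1997), Chapter 5). It thus remains to bound the variances of $[H_1]_b$, $[H_2]_b$ and $[\eps^2]_b$.

Let $\rho_1(k)=\EE d_{i+k}d_i$ and $\rho_2(k)=\EE d_{i+k}\eps_i=\rho(k-2l+1)-\rho(k-2l-1)$. Wick's formula gives
\begin{equation}\label{wick}
\EE H_{a,i+k}H_{a,i}=a\,\rho_1(k)\rho(k)^a+a^2\rho(k)^{a-1}\rho_2(k)\rho_2(-k),\qquad a=1,2.
\end{equation}
Under A.5, the sum of $|\rho|$ over any $n$ distinct integers is $O(n^{1-\alpha})$. Hence $[H_1]_b$ has variance $O(N^{-\alpha})$, uniformly in $l$. So does $[\eps^2]_b$, because $\mathrm{Cov}(\eps_i^2,\eps_{i+k}^2)=2\rho(k)^2$.

Under A.6, the spectral density $|1-e^{2\mathrm i\theta}|^2\varphi(\theta)$ of $(d_i)$ is bounded. The matrix $(\rho_1(i-i'))_{i,i'\in I_b}$ therefore has bounded operator norm. The matrix $(\rho(i-i')^a)_{i,i'\in I_b}$ is positive semidefinite with trace $n$. It follows that $\sum_{i,i'\in I_b}\rho_1(i-i')\rho(i-i')^a\le Cn$. By Parseval's identity,
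\[
\sum_k|\rho_2(k)\rho_2(-k)|\le\sum_k\rho_2(k)^2=2\pi\int|1-e^{2\mathrm i\theta}|^2\varphi^2(\theta)\,d\theta\le C .
\]
So \eqref{wick} gives $\Var([H_a]_b)\le C/N$ for $a=1,2$, uniformly in $l$. $\Box$

\subsection{The weights}

\noindent{\bf Proof of Lemmas~\ref{lem:w0} and \ref{lem:w1}.}

\emph{Step 1: oracle weights.} For $x\in\mathbb R^6$ let $x^\circ=x-(x\cdot\one/6)\one$. Define
\[
w^*=\frac{\one}6-\frac{\beps\cdot\one}6\,\frac{\beps^\circ}{|\beps^\circ|^2}.
\]
Then $w^*\cdot\one=1$, $w^*\cdot\beps=0$ and $|w^*|^2=|\beps|^2/(6|\beps^\circ|^2)$.

By \eqref{lm}, $v(k)=\Var(\sum_{i=1}^k\eps_{2i})$ is asymptotic to a positive multiple of $k^{2-\alpha}$. For $|b-b'|=k$,
\[
2n^2\,\mathrm{Cov}(\bar\eps_b,\bar\eps_{b'})=v((k+1)n)+v(|k-1|n)-2v(kn).
\]
The covariance matrix of $n^{\alpha/2}\beps$ thus converges to that of six consecutive values of a fractional Gaussian noise with Hurst index $1-\alpha/2$. The limit is positive definite, since that noise has a positive spectral density. For large $N$, the density of $n^{\alpha/2}\beps$ is therefore at most $C\exp(-c|x|^2)$. As $x^\circ$ ranges over a five-dimensional space, $|x^\circ|^{-4}$ is locally integrable. Hence
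\begin{equation}\label{oracle}
\EE|w^*|^4\le C,\qquad|\beps|=O_*(N^{-\alpha/2}).
\end{equation}

\emph{Step 2: $S_l$ and $T_l$ are noisy multiples of $\beps$.} For $b\le6$, the function $W_l$ is $\cG_b$-measurable and flat, and it is orthogonal to $U$. By \eqref{lin},
\begin{equation}\label{Sexp}
\sqrt N\,S_l=a_l\beps+\xi_l,\qquad a_l=\sqrt N\ip\sigma{W_l},\qquad|\xi_l|=O_*(1).
\end{equation}

For the rest of this step assume the hypotheses of Lemma~\ref{lem:w1}, and let $R=P_{J^*}$. By \eqref{ros} and Lemma~\ref{lem:gauss}, the first term of $T_{lb}$ equals
\[
\tfrac12[z]_b\|U\|^2+[z\eps]_b\ip U\sigma+\tfrac12[z\eps^2]_b\|\sigma\|^2+O_*(N^{-1/2})=\kappa_l\ip\sigma{U+\bar\eps_b\sigma}+O_*(N^{-1/2}).
\]
By \eqref{norm}, $\|\widehat\sigma_{l,R}\|=O_*(1)$. Using \eqref{lin} first in block $b$ and then in block 7, together with Lemma~\ref{lem:gauss}, we obtain
\begin{align*}
\cM_b(\widehat\sigma_{l,R})&=\ip{\widehat\sigma_{l,R}}{U+\bar\eps_b\sigma}+O_*(N^{-1/2})\\
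&=\cM_7^{(l)}(RU)+\bar\eps_b\,\cM_7^{(l)}(R\sigma)+O_*(N^{-1/2})\\
&=\kappa_l\ip\sigma{RU+\bar\eps_bR\sigma}+O_*(N^{-1/2}).
\end{align*}
Since $s'\ge1/2$, A.4 gives $\|U-RU\|\le C2^{-J^*s'}\le CN^{-1/2}$; see \eqref{besov} below. Subtracting the two expansions,
\begin{equation}\label{Texp}
\sqrt N\,T_l=a_l'\beps+\xi_l',\qquad a'_l=\sqrt N\kappa_l\|\sigma-R\sigma\|^2,\qquad|\xi'_l|=O_*(1).
\end{equation}
The function $R\sigma$ is additive, so $|a'_{l_o}|\ge c\sqrt N\delta^2(\sigma)$.

\emph{Step 3: comparison with the oracle.} Let
\[
\Xi=1+\sum_l2^{-l}\big(|\xi_l|^2+\chi|\xi_l'|^2\big)=O_*(1).
\]
Since $w^*\cdot\beps=0$,
\begin{equation}\label{wbound}
|\hw|^2\le F(\hw)\le F(w^*)\le|w^*|^2\,\Xi .
\end{equation}
With \eqref{oracle} and H\"older's inequality, this gives $\EE|\hw|^3\le C$ and $\EE\mu^2\le CN^{-\alpha}$. By \eqref{Sexp} and the Cauchy--Schwarz inequality,
\[
2^{-l/2}|a_l\mu|\le2^{-l/2}\sqrt N\,|\hw\cdot S_l|+|\hw|\,2^{-l/2}|\xi_l|\le\sqrt{F(\hw)\,\Xi}.
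\]
Consequently
\begin{equation}\label{key}
a_l^2\mu^2\le2^l|w^*|^2\,\Xi^2 .
\end{equation}
If $\chi=1$, then \eqref{Texp} gives the same inequality with $a_l'$ in place of $a_l$. Taking $l=l_o$ yields $N\delta^4(\sigma)\,\EE\mu^2\le C$ in that case. For both lemmas, it remains to prove $\cJ_N(\sigma)\,\EE\mu^2\le C$.

\emph{Step 4: the strength of the learned direction.} Write $\cJ=\cJ_N(\sigma)$. By Step 3 we may assume $\cJ\ge N^\alpha$. Let $l=l_o$, let $j$ attain the maximum in \eqref{Jdef}, and write $\delta_j=\delta_j(\sigma)$ and $\widehat\sigma=\widehat\sigma_{l,Q_j}$. Since $N\delta_j^2\ge N^\alpha$, Lemmas~\ref{lem:lin} and \ref{lem:gauss} give
\[
\ip{\widehat\sigma}\sigma=\cM_7^{(l)}(Q_j\sigma)=\delta_j^2\big(\kappa_l+O_*(N^{-\alpha/2})\big),\qquad
\|\widehat\sigma\|=O_*\big(\delta_j+\sqrt{2^{jr}/N}\big).
\]
By the definition of $\cJ$, both $\delta_j$ and $\sqrt{2^{jr}/N}$ are at most $\delta_j^2\sqrt{N/\cJ}$. Therefore
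\[
H:=\frac{2\|\widehat\sigma\|\sqrt{\cJ}}{|\kappa_l|\,\delta_j^2\sqrt N}=O_*(1).
\]
For each of the $O(\ln N)$ candidate levels $j'$, \eqref{lin} in block 8 gives
\[
\sqrt N\cM_8^{(l)}(W_{lj'})=[z\eps]_8\sqrt N\ip\sigma{W_{lj'}}+\Delta_{j'},\qquad\Delta_{j'}=O_*(1).
\]
Let $\Omega$ be the event on which
\[
|\ip{\widehat\sigma}\sigma|\ge\tfrac12|\kappa_l|\delta_j^2,\qquad|[z\eps]_8|\ge\tfrac12|\kappa_l|,\qquad H\le N^{\alpha/8},\qquad\max_{j'}|\Delta_{j'}|\le N^{\alpha/8}.
\]
Markov's inequality with a high moment gives $\Pr(\Omega^c)\le CN^{-4}$. On $\Omega$ we have
\[
\sqrt N|\ip\sigma{W_{lj}}|\ge\sqrt{\cJ}/H\ge N^{3\alpha/8}.
\]
By the choice of $W_l$, on $\Omega$ and for large $N$,
\[
|a_l|\ge\frac{\sqrt{\cJ}}H-\frac{4N^{\alpha/8}}{|\kappa_l|}\ge\frac{\sqrt{\cJ}}{2H}.
\]
Use \eqref{key} on $\Omega$ and \eqref{wbound} on $\Omega^c$. By \eqref{oracle} and H\"older's inequality,
\[
\EE\mu^2\le\frac C{\cJ}\,\EE\big(|w^*|^2\Xi^2H^2\big)+\EE\big(|w^*|^2\,\Xi\,|\beps|^2\,1_{\Omega^c}\big)\le\frac C{\cJ}+C\Pr(\Omega^c)^{1/4}\le\frac C{\cJ}+\frac CN .
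\]
Since $\cJ\le M^2N$, both lemmas follow. $\Box$

\subsection{Upper bounds}

\noindent{\bf Proof of Lemma~\ref{lem:dev}.} We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart~(2013), Section 2.8). A sum of independent centered variables, bounded by $B$ and with total variance at most $v$, exceeds $\sqrt{2vx}+Bx/3$ with probability at most $e^{-x}$.

By the Gaussian tail bound and Lemma~\ref{lem:gauss}, with probability at least $1-C/N$,
\[
\max_{i\le N}|\eps_i|\le2\sqrt{\ln N},\qquad\max_b\,[\eps^2]_b\le2 .
\]
Condition on errors with these properties. Fix $b\le6$, $m$ and $j<J$, and put
\[
\Delta_{bk}=\cM_b(\psi_{jk}^{(m)})-\ip{U+\bar\eps_b\sigma}{\psi_{jk}^{(m)}}.
\]
Let $g=\sum_{k\in\cK}\pm\psi_{jk}^{(m)}$, where $\#\cK=d\ge1$. The variables $y_ig(\bt_i)/h(\bt_i)$, $i\in I_b$, have total variance at most $6M^2nd/h_o$. By \eqref{loc} they are bounded by $C2^{j/2}\sqrt{\ln N}$.

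There are at most $(e2^{j+1}/d)^d$ such functions $g$. Apply Bernstein's inequality to each of them with $x=d\,\ell_j(d)$. With probability at least $1-N^{-2}$, the average of the $d$ largest values of $|\Delta_{bk}|$ is then at most
\[
\sqrt{\frac{12M^2\ell_j(d)}{h_on}}+\frac{C2^{j/2}\sqrt{\ln N}\,\ell_j(d)}n\le\sqrt{\frac{16M^2\ell_j(d)}{h_on}}.
\]
The last inequality holds for large $N$, because $\ell_j(d)\le C\ln N$ and $2^j\le N/\ln^3N$. The $d$-th largest value obeys the same bound.

There are at most $6rN$ choices of $(b,m,j,d)$, so all these bounds hold together with probability at least $1-C/N$. On that event, for every $\cK$,
\[
\sum_{k\in\cK}\Big(\sum_{b=1}^6\hw_b\Delta_{bk}\Big)^2\le|\hw|^2\sum_{b=1}^6\sum_{k\in\cK}\Delta_{bk}^2\le\frac{96M^2|\hw|^2}{h_on}\sum_{u=1}^{\#\cK}\ell_j(u)\le\frac14\pen_j(\#\cK).
\]
This step requires no independence between $\hw$ and the $\Delta_{bk}$. Since $\sum_b\hw_b=1$, the left side is the sum in the lemma. $\Box$

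\medskip
\noindent{\bf Proof of Theorems~\ref{th:up1} and \ref{th:up2}.} In both theorems $s'>s/(2s+1)$. We first show that
\begin{equation}\label{main}
\EE\|\widehat U_N^{(\chi)}-U\|^2\le C\big(N^{-2s/(2s+1)}+\EE\mu^2\big).
\end{equation}
The estimator is the projection of $\widetilde U$ onto a ball that contains $U$. Its loss is therefore at most $\min\{4M^2,\|\widetilde U-U\|^2\}$, and the exceptional event of Lemma~\ref{lem:dev} contributes $O(1/N)$. By \eqref{lin} and the bound $\EE|\hw|^3\le C$,
\[
\EE(\widehat\beta_o-\beta_o)^2\le C(\EE\mu^2+1/N).
\]

\emph{Step 1: an oracle inequality at each level.} Work on the event of Lemma~\ref{lem:dev}. Fix $m$ and $j<J$. Let $\beta,\widehat\beta,\widetilde\beta$ be the coefficient vectors at this level, and let $\varsigma=(\ip\sigma{\psi_{jk}^{(m)}})_k$ and $\Delta=\widehat\beta-\beta-\mu\varsigma$.

Let $\vartheta$ have at most $d$ nonzero entries, and put $x=\widetilde\beta-\vartheta$. By the definition of $\widehat d$,
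\[
|\widehat\beta-\widetilde\beta|^2+\pen_j(\widehat d)\le|\widehat\beta-\vartheta|^2+\pen_j(d).
\]
Expanding the squares gives
\begin{align*}
|x|^2&\le2\,x\cdot(\beta-\vartheta+\mu\varsigma+\Delta)+\pen_j(d)-\pen_j(\widehat d)\\
&\le\tfrac12|x|^2+4|\beta-\vartheta+\mu\varsigma|^2+4\sum_{k:\,x_k\ne0}\Delta_k^2+\pen_j(d)-\pen_j(\widehat d).
\end{align*}
By Lemma~\ref{lem:dev}, the third term is at most $\pen_j(d)+\pen_j(\widehat d)$. Hence
\begin{equation}\label{or}
|\widetilde\beta-\beta|^2\le C\big(|\beta-\vartheta|^2+\pen_j(d)+\mu^2|\varsigma|^2\big).
\end{equation}
By Bessel's inequality, the terms $\mu^2|\varsigma|^2$ sum over $m$ and $j$ to at most $M^2\mu^2$. Also, since $\ln d!\ge d\ln d-d$,
\begin{equation}\label{pen}
\pen_j(d)\le\frac{C|\hw|^2}N\Big[d\Big(2+\ln\frac{2^{j+1}}d\Big)+\ln^2N\Big],
\end{equation}
and the right side is increasing in $d\in[0,2^j]$.

\emph{Step 2: approximation.} Let $\bar p=\min\{p,2\}$, so that $s'=s+1/2-1/\bar p$. Assumption A.4, with H\"older's inequality if $p>2$, gives
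\begin{equation}\label{besov}
|\beta|\le\Big(\sum_k|\beta_{jk}^{(m)}|^{\bar p}\Big)^{1/\bar p}\le C2^{-js'}\qquad\text{for all }j\ge0 .
\end{equation}
Choose $2^{j_o}\asymp N^{1/(2s+1)}$. For $j\le j_o$ take $d=2^j$ and $\vartheta=\beta$. For $j=j_o+a$ with $a\ge1$, take $d=\lfloor2^{j_o}/a^3\rfloor$ and let $\vartheta$ keep the $d$ largest entries of $\beta$ in modulus. By \eqref{besov}, each remaining entry has modulus at most $C(d+1)^{-1/\bar p}2^{-js'}$. So
\[
|\beta-\vartheta|^2\le C(d+1)^{1-2/\bar p}\,2^{-2js'}\le C2^{-2j_os}a^32^{-2as'},
\]
while the bracket in \eqref{pen} is at most $C(2^{j_o}a^{-2}+\ln^2N)$. Summing \eqref{or} over $m$ and $j<J$ gives the bound
\[
C\Big[2^{-2j_os}+|\hw|^2\,\frac{2^{j_o}+\ln^3N}N+\mu^2\Big].
\]
By \eqref{besov}, the levels $j\ge J$ contribute at most $C(\ln^3N/N)^{2s'}=o(N^{-2s/(2s+1)})$. Taking expectations proves \eqref{main}.

\emph{Step 3: Theorem~\ref{th:up1}.} Inequality \eqref{up1} follows from \eqref{main} and Lemma~\ref{lem:w0}. If $\delta(\sigma)>0$, then $\delta_j(\sigma)>0$ for some fixed $j$. Hence $\cJ_N(\sigma)\ge N\delta_j^2(\sigma)$ for all large $N$, which gives the last assertion.

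\emph{Step 4: Theorem~\ref{th:up2}.} By \eqref{main} and Lemma~\ref{lem:w1}, it suffices to show that, for $\delta>0$ and $\sigma\in\cS(\nu,\delta)$,
\begin{equation}\label{last}
\cJ_N(\sigma)+N\delta^4\ge c\min\{N\delta^2,\ N\delta^4+N^2\delta^{4+r/\nu}\}.
\end{equation}
This is clear if $\nu=0$. For $\nu>0$ let $C_1=2^r(2L)^{r/\nu}$. If $N\delta^{r/\nu}\le C_1$, the minimum is at most $(1+C_1)N\delta^4$, and \eqref{last} holds.

Otherwise, let $j$ be the smallest integer with $L2^{-j\nu}\le\delta/2$. Then $j\ge1$ and $2^{jr}\le C_1\delta^{-r/\nu}\le N$. Moreover, $\delta_j(\sigma)\ge\delta(\sigma)-L2^{-j\nu}\ge\delta/2$. By \eqref{Jdef},
\[
\cJ_N(\sigma)\ge c\min\{N\delta^2,\ N^2\delta^{4+r/\nu}\},
\]
and \eqref{last} follows. $\Box$

\end{document}
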